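# A Short Proof of a Nonlinear Lagrange Duality Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Yang and Yang proved, under five hypotheses, that a generalized nonlinear Lagrangian dual program has zero duality gap. We give a proof of a few lines which discards their uniform continuity hypothesis and uses each of the other four once. It applies to a lower semicontinuous objective function on any topological space. As in the original proof, upper semicontinuity of the constraint level sets is understood in terms of arbitrary open sets. For a metric space and a continuous constraint function, we show that this hypothesis cannot be weakened if the conclusion is to hold for all objectives and Lagrangians satisfying the other hypotheses.

**Key words:** dual program, nonlinear Lagrangian function, penalty function, upper semicontinuity, zero duality gap

## 1. Introduction

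A dual program yields the optimal value of a constrained problem only when the duality gap is zero. For nonconvex problems the linear Lagrangian may leave a gap, and nonlinear Lagrangians were introduced to close it (see, e.g., [5, 6, 8]). Wang, Yang and Yang [11, Theorem 3.1] proved a zero duality gap theorem that prescribes no formula for the Lagrangian and assumes only five properties, (H₁)–(H₅).

Another line of work characterizes the zero duality gap property, for several classes of penalty functions and Lagrangians, through lower semicontinuity of a perturbation function (see [3, 4, 9], and also [12]). General Lagrange-type functions are studied in [2, 7, 10].

The proof in [11] estimates the Lagrangian separately near the feasible set and away from it. For the first estimate it uses uniform continuity to construct a tube of fixed radius around the feasible set. It then shrinks a second neighborhood to fit inside the tube, and finally combines the estimates through a chain of infima.

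This paper shows that the tube is unnecessary. A strict superlevel set of the objective is already an open neighborhood of the feasible set, and (H₅) applies to it directly. This removes (H₁), the metric, the sign condition on the optimal value and the chain of infima. It also avoids a faulty step, since in a general metric space the tube need not exist (Example 5.2).

The division into near and far points is taken from [11]. The far estimate is standard for penalty functions (see, e.g., [3, Lemma 3.4]). Applying upper semicontinuity to an open level set is the classical device behind the semicontinuity theorems for marginal functions associated with Berge [1]. Our contribution is to reduce the proof to these two ingredients, without invoking any outside result. We know of no shorter proof, but we have not examined the full texts of [2, 7, 10, 12] and claim no priority for the redundancy of (H₁).

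Section 2 states the hypotheses and Section 3 proves the theorem. Sections 4 and 5, on penalty methods and examples, are not needed for that proof.

## 2. Generalized Lagrangians and Their Dual Programs

Let $X$ be a topological space, $X_0\subset X$ a nonempty set, and $f_0:X\to\mathbb R$ a lower semicontinuous function. The primal problem is

$$\text{(P)}\qquad \min\{f_0(x)\mid x\in X_0\}.$$

Given a nonempty set $R$ of multipliers and a function $L:X\times R\to\mathbb R$, the dual program is

$$\text{(D)}\qquad \max\{q(d)\mid d\in R\},\qquad q(d):=\inf_{x\in X}L(x,d).$$

Write $M_P:=\inf_{x\in X_0}f_0(x)$ and $M_D:=\sup_{d\in R}q(d)$. Fix a function $\psi:X\to\mathbb R$ such that $X_0=\{x\in X\mid\psi(x)\le0\}$. We keep the numbering of the hypotheses in [11].

**(H₂)** $L(x,d)=f_0(x)$ whenever $x\in X_0$ and $d\in R$.

**(H₃)** For each $\epsilon>0$ there is an open set $G(\epsilon)\supset X_0$ such that $L(x,d)\ge f_0(x)-\epsilon$ whenever $x\in G(\epsilon)$ and $d\in R$.

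**(H₄)** For each $\gamma>0$ there is $d\in R$ such that $L(x,d)\ge\gamma\psi(x)$ whenever $x\notin X_0$.

**(H₅)** For each open set $U\supset X_0$ there is $\delta>0$ such that $\psi(x)\ge\delta$ whenever $x\notin U$.

In [11] it is also assumed that $X$ is a metric space, $X_0$ is closed, $f_0$ and $\psi$ are continuous, $M_P=\inf_x\sup_dL(x,d)>0$, and

**(H₁)** $f_0$ is uniformly continuous on some open set $G\supset X_0$.

The main theorem below needs none of these extra assumptions.

REMARK 2.1. In [11], (H₅) is phrased as upper semicontinuity of $\delta\mapsto\{\psi<\delta\}$ at $\delta=0$. This means that every open set containing the value at $0$ contains the values at all nearby $\delta$. Whether the value at $0$ is read as $\{\psi<0\}$ or as $X_0$, it lies in $X_0$, so our (H₅) follows. Our formulation is exactly the one used to obtain inclusion (5) of [11].

THEOREM 2.1 (Weak duality). *If (H₂) holds, then $M_D\le M_P$.*

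*Proof.* For every $d\in R$ we have $q(d)\le\inf_{x\in X_0}L(x,d)=M_P$. □

## 3. Zero Duality Gap

The following theorem contains [11, Theorem 3.1].

THEOREM 3.1. *In the setting of Section 2, (H₂)–(H₅) imply $M_P=M_D$.*

*Proof.* By weak duality it suffices to show that $M_D\ge a$ for every real $a<M_P$. Take $\epsilon>0$ with $a+\epsilon<M_P$. The set

$$U:=\{x\in G(\epsilon)\mid f_0(x)>a+\epsilon\}\tag{1}$$

is open and contains $X_0$. By (H₅), there is $\delta>0$ with $\psi\ge\delta$ outside $U$. Take $\gamma>0$ with $\gamma\delta\ge a$, and let $d$ be the multiplier that (H₄) provides for $\gamma$. By (H₃) and (H₄) respectively,

$$L(x,d)\ge f_0(x)-\epsilon>a\quad(x\in U),\qquad L(x,d)\ge\gamma\psi(x)\ge a\quad(x\notin U).$$

Hence $M_D\ge q(d)\ge a$. □

COROLLARY 3.1. *Suppose that (H₂)–(H₄) hold, $\psi$ is lower semicontinuous, and $\{\psi\le\delta_0\}$ is compact for some $\delta_0>0$. Then $M_P=M_D$.*

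*Proof.* Let $U\supset X_0$ be open. The set $K=\{\psi\le\delta_0\}\setminus U$ is compact and $\psi>0$ on $K$. Thus (H₅) holds with $\delta=\min_K\psi$, or with $\delta=\delta_0$ if $K$ is empty. □

REMARK 3.1. Uniform continuity does have a role in a variant of the theorem. Let $X$ be a metric space, and call

$$B(X_0,\rho):=\{x\in X\mid\operatorname{dist}(x,X_0)<\rho\},\qquad\rho>0,$$

a *tube*. Suppose that (H₁)–(H₄) hold, and that $G$ and every $G(\epsilon)$ contain a tube. Since $f_0\ge M_P>a+\epsilon$ on $X_0$, uniform continuity shows that the set (1) contains a tube. The same proof then gives $M_P=M_D$ with (H₅) required only for tubes $U$. Without the extra condition on $G$ and $G(\epsilon)$, this variant is false (Example 5.3).

## 4. Penalty Function Methods

The set (1) also gives convergence of approximate minimizers of the Lagrangian.

THEOREM 4.1. *Suppose that $X$ is a metric space, $X_0$ is closed, $M_P$ is finite, and (H₂)–(H₅) hold. Let $0<\gamma_k\to\infty$ and $0\le\epsilon_k\to0$. Let $d_k$ be a multiplier provided by (H₄) for $\gamma_k$, and let $x_k\in X$ satisfy $L(x_k,d_k)\le q(d_k)+\epsilon_k$. Then*

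(a) $\operatorname{dist}(x_k,X_0)\to0$;

(b) $f_0(x_k)\to M_P$;

(c) *every cluster point of $\{x_k\}$ solves (P).*

*Proof.* Weak duality gives $L(x_k,d_k)\le M_P+\epsilon_k$. By (H₄), either $x_k\in X_0$ or $\psi(x_k)\le(M_P+\epsilon_k)/\gamma_k$. Hence $\limsup_k\psi(x_k)\le0$. By (H₅), each open set containing $X_0$ therefore contains $x_k$ for all large $k$.

Applying this to tubes gives (a). Applying it to (1), with any $\epsilon>0$ and $a=M_P-2\epsilon$, gives

$$M_P-\epsilon<f_0(x_k)\le L(x_k,d_k)+\epsilon\le M_P+\epsilon_k+\epsilon$$

for all large $k$, which proves (b). A cluster point $x^*$ lies in $X_0$ by (a). It satisfies $f_0(x^*)\le M_P$ by (b) and lower semicontinuity, which proves (c). □

REMARK 4.1. Algorithm (A) of [11] uses $\gamma_k=2Mr_k/\delta_k$, where $M\ge2M_P+1>1$, $1\le r_k\to\infty$, $\epsilon_k<1$ and $\delta_1>0$. As long as it does not stop, it sets $\delta_{k+1}=\psi(x_k)>0$. Then

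$$\gamma_k\delta_{k+1}\le L(x_k,d_k)\le M_P+1\le2M,$$

so $\delta_{k+1}\le\delta_k$. On an infinite run it follows that $\gamma_k\to\infty$. Thus [11, Theorem 4.2] also holds without (H₁).

## 5. Examples

Throughout this section $R=[0,\infty)$ and $t^+=\max\{t,0\}$. The first example shows that dropping (H₁) strictly enlarges the scope of the theorem.

EXAMPLE 5.1. Let $X=\mathbb R$, $X_0=(-\infty,0]$, $\psi(x)=x$, $f_0(x)=1+x^2$ and $L(x,d)=f_0(x)+dx^+$. Hypotheses (H₂)–(H₄) hold with $G(\epsilon)=\mathbb R$ and $d=\gamma$. Every open set containing $X_0$ contains some interval $(-\infty,\delta)$ with $\delta>0$, so (H₅) holds. However, $f_0$ is not uniformly continuous on $X_0$.

The second example concerns the tube used in the original proof.

EXAMPLE 5.2. Let $X=\mathbb R\setminus\{0\}$ with the usual metric, and let $X_0=(0,\infty)$, which is both open and closed in $X$. Let $f_0$ equal $1$ on $X_0$ and $0$ elsewhere, and put

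$$\psi=1-2f_0,\qquad L(x,d)=f_0(x)+d\,(1-f_0(x)).$$

All the assumptions of [11] hold, with $G=G(\epsilon)=X_0$ and $M_P=1$. Yet every tube contains points at which $f_0=0$. Hence, for $\epsilon\le1/2$, there is no tube on which $f_0>M_P-2\epsilon$, contrary to inequality (2) of [11]. The proof of Theorem 3.1 above is unaffected, since here one can take $U=X_0$.

The third example shows that Theorem 3.1 fails if (H₅) is required only for tubes, even when (H₁) holds.

EXAMPLE 5.3. Let $X=\mathbb R^2$, $X_0=\{(s,t)\mid t\le0\}$, $\psi(s,t)=t$, $f_0\equiv1$ and

$$L((s,t),d)=e^{-s^2t^+}+dt^+.$$

Then (H₁)–(H₄) hold, with $G(\epsilon)=\{e^{-s^2t^+}>1-\epsilon\}$ and $d=\gamma$. Moreover $\{\psi<\delta\}=B(X_0,\delta)$ for every $\delta>0$. But $L>0$, and $L((s,1/s),d)=e^{-s}+d/s\to0$ as $s\to+\infty$. Thus $M_D=0<1=M_P$.

This $\psi$ has property (A) of [11, Definition 3.1] at the origin, as one sees by taking $y=(0,\rho)$ there. So [11, Corollary 3.1], which replaces (H₅) by property (A), needs an additional assumption.

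In fact, every failure of (H₅) in a metric space permits a duality gap.

PROPOSITION 5.1. *Let $X$ be a metric space, let $\psi$ be continuous, and let $X_0=\{\psi\le0\}$ be nonempty. If (H₅) fails, then for $f_0\equiv1$ there is a continuous $L$ such that (H₁)–(H₄) hold and $M_D=0<1=M_P$.*

*Proof.* Since (H₅) fails, there is a nonempty closed set $F$, disjoint from $X_0$, with $\inf_F\psi=0$. Define

$$u(x)=\frac{\operatorname{dist}(x,F)}{\operatorname{dist}(x,F)+\operatorname{dist}(x,X_0)},\qquad L(x,d)=u(x)+d\,\psi(x)^+.$$

The function $u$ is continuous and nonnegative, equals $1$ on $X_0$, and vanishes on $F$. Hence (H₁)–(H₄) hold, with $G(\epsilon)=\{u>1-\epsilon\}$ and $d=\gamma$. For every $d\in R$ we have $0\le q(d)\le d\inf_F\psi=0$. □
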